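# Can a Fisher Prior Reuse the Training Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PAC-Bayes bounds whose Gaussian prior takes its covariance from the Fisher Information Matrix (FIM) of the training set itself. Yang, Mao and Chaudhari (2022) state that this reuse of the data is permitted. We show that it is not: for a ReLU network with one hidden layer, the bound can be close to 0 while the test error is close to 1. We then find the cost of the reuse. For every model and data distribution, the bound becomes valid after adding a term whose mean is at most $d_{\rm eff}/n$, where $d_{\rm eff}$ is the effective dimensionality of the FIM. This is optimal up to a constant for every eigenspectrum with $\min(n,d_{\rm eff})\gg\log n$. For binary classifiers that are linear in their weights, including linearized deep networks, no condition on the eigenspectrum is needed. Their test error is at most twice the training error plus the usual complexity terms, up to one logarithmic factor. The constant 2 is optimal, and the bound holds even when a single draw from the prior reveals the entire training set.

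## 1 Introduction

Take a ReLU network with one hidden layer, initialize it at random weights $w_0$, and give it isotropic Gaussian inputs that all carry the same label. Compute its FIM $\hat F$ on the $n$ training inputs and use the prior $N(w_0,\,a\hat F+\epsilon^{-1}I)$. In high dimension, weights drawn from this prior excite the hidden units much more on training inputs than on fresh ones. A shift of the output layer, whose cost in KL divergence does not grow with $n$, turns this difference into a prediction. The resulting classifier is right on almost all of the training set and wrong almost everywhere else, yet the PAC-Bayes formula certifies it.

This prior was proposed by Yang, Mao and Chaudhari (2022), and it gives the best of their bounds (their Method 4). Their Section 2.2 and Appendix A say that the FIM may be computed from the training samples. Their MNIST experiments nevertheless use 5,000 held-out samples, so those numbers are not affected by our example.

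The example has a flat eigenspectrum and a model that is nonlinear in its weights. Both features turn out to be needed.

| Model | Bound on the test error when the data are reused | What is optimal |
|---|---|---|
| Arbitrary | usual bound $+\ \gamma$, with $\mathbb E\gamma\le d_{\rm eff}/n$ | the order of $\mathbb E\gamma$, spectrum by spectrum |
| Linear in the weights, two classes | $2\times$ training error $+$ complexity terms, for any spectrum | the constant 2 |

This paper investigates when a Fisher prior may see the training data and how much this costs.

### 1.1 Contributions

1. We show that **the PAC-Bayes bound with a reused Fisher prior can fail completely**, for a standard network at a standard initialization (Theorem 2).
2. We prove that **the bound holds for every model once each test point is discounted according to its leverage** (Theorem 3). No boundedness or concentration assumption is needed.
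3. We show that **the effective dimensionality of the FIM is the worst-case cost of the reuse** (Theorems 4 and 5). The cost is small for the "sloppy" eigenspectra described by Yang et al., and it has an upper bound that can be computed from the training set.
4. We prove that **for linear classifiers the eigenspectrum drops out, at the cost of a factor of exactly 2 on the training error** (Theorem 6, Corollary 7 and Proposition 8). This is our main technical result. It does not rely on any stability or privacy of the prior.

## 2 Background

Let $S=(z_1,\dots,z_n)$ be independent samples $z=(x,y)$ from a distribution $D$, with $y\in\{1,\dots,m\}$, $m\ge2$ and $n\ge 8$. A model $p_w(y\mid x)$ with weights $w\in\mathbb R^p$ predicts the class with the largest logit, and ties go to the smallest index. All maps are assumed measurable. We write

- $\ell(w,z)\in\{0,1\}$ for the indicator of a wrong prediction;
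- $\hat e(w)=\frac1n\sum_i\ell(w,z_i)$ and $e(w)=\mathbb E_z\,\ell(w,z)$ for the training and test errors;
- $\hat e(Q)$ and $e(Q)$ for their averages over $w\sim Q$.

Our binary examples have one logit $f_w$, with $p_w(1\mid x)=1/(1+\exp(-f_w(x)))$. They predict class 1 when $f_w(x)\ge0$. The letter $C$ denotes absolute constants.

### 2.1 PAC-Bayes Bounds

Let $\mathrm{kl}(q,u)$ be the KL divergence between Bernoulli laws, and let $\mathrm{kl}^{-1}(q,t)=\sup\{u\le 1:\mathrm{kl}(q,u)\le t\}$. If the prior $P$ does not depend on $S$, then with probability at least $1-\delta$, for all $Q$,

$$
e(Q)\le \mathrm{kl}^{-1}\Big(\hat e(Q),\ \frac{\mathrm{KL}(Q,P)+\log(n/\delta)}{n-1}\Big) \tag{1}
$$

(Langford and Seeger, 2001). For a prior $P_S$ that depends on $S$, Markov's inequality and the Donsker–Varadhan formula still give the following (see Rivasplata et al., 2020, Theorem 1).

**Lemma 1 (Change of measure).** *If $\mathbb E_S\mathbb E_{w\sim P_S}\exp\phi(S,w)\le Z$, then with probability at least $1-\delta$, all $Q$ satisfy $\mathbb E_{w\sim Q}\,\phi(S,w)\le \mathrm{KL}(Q,P_S)+\log(Z/\delta)$.*

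The difficulty lies in bounding $Z$.

### 2.2 The Reused Fisher Prior

Fix $a,\epsilon>0$ and weights $w_0$ that do not depend on $S$. The FIM of one sample is

$$
F_z=\sum_{j=1}^m p_{w_0}(j\mid x)\,\nabla\log p_{w_0}(j\mid x)\,\nabla\log p_{w_0}(j\mid x)^\top .
$$

Put $\hat F=\frac1n\sum_iF_{z_i}$ and $A_z=\frac anF_z$. For a finite multiset $T$ of any size, define

$$
\Sigma_T=\epsilon^{-1}I+\sum_{z\in T}A_z,\qquad P_T=N(w_0,\Sigma_T). \tag{2}
$$

The *reused Fisher prior* is $P_S=N(w_0,\,a\hat F+\epsilon^{-1}I)$.

Our upper bounds use only that each $F_z$ is a positive semi-definite matrix determined by $z$. They therefore also cover diagonal and block-diagonal approximations, the Gauss–Newton matrix and the empirical FIM. As usual, $a$ and $\epsilon$ can be tuned by a union bound.

## 3 Theoretical Results for General Models

We first show that (1) fails for $P_S$ and then repair it. All proofs are in the appendix.

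### 3.1 Reusing the Training Inputs Breaks the Bound

Consider the network $f_w(x)=\sum_{j=1}^kv_j\,\sigma(u_j^\top x)$ with $\sigma(t)=\max(t,0)$. It is initialized with independent weights $u_j\sim N(0,I/d)$ and $v_j\sim N(0,1/k)$. Inputs are $x\sim N(0,I_d)$, every label is 1, and $\epsilon=1$.

**Theorem 2 (A ReLU network receives a false certificate).** *For every $\eta\in(0,1)$ there is a width $k$ with the following property. For every $n$ there are $d$ and $a$ such that, with probability at least $1-\eta$ over $w_0$ and $S$, some translate $Q$ of $P_S$ satisfies*

$$
\mathrm{KL}(Q,P_S)\le k/2,\qquad \hat e(Q)\le\eta,\qquad e(Q)\ge1-\eta .
$$

The right side of (1) is then at most $\eta+o(1)$ as $n\to\infty$. The covariance of $Q$ has the eigenvectors of $\hat F$, so $Q$ belongs to the family over which Method 4 optimizes.

**Remark (Does it help that the FIM ignores the labels?).** No. The labels in Theorem 2 carry no information. Conversely, the upper bounds below allow $F_z$ to depend on the label.

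### 3.2 Discounting Test Points by Their Leverage Repairs the Bound

Define the discount of a point $z$ by

$$
\rho(z\mid T)=\Big(\frac{\det\Sigma_T}{\det(\Sigma_T+A_z)}\Big)^{1/2}\in(0,1].
$$

If $A_z=gg^\top$, this equals $(1+g^\top\Sigma_T^{-1}g)^{-1/2}$, which is close to 1 unless $z$ has high leverage. Put

$$
e_\rho(w)=\mathbb E_z\big[\rho(z\mid S)\,\ell(w,z)\big],\qquad \gamma(S)=1-\mathbb E_z\,\rho(z\mid S),
$$

and let $e_\rho(Q)$ be the average of $e_\rho(w)$ under $Q$.

**Theorem 3 (The discounted test error obeys the usual bound).** *For every model and distribution, with probability at least $1-\delta$, for all $Q$,*

$$
e_\rho(Q)\le \mathrm{kl}^{-1}\Big(\hat e(Q),\ \frac{\mathrm{KL}(Q,P_S)+\log(8n^2/\delta)}{n-1}\Big).
$$

*In particular,*

$$
e(Q)\le \mathrm{kl}^{-1}\Big(\hat e(Q),\ \frac{\mathrm{KL}(Q,P_S)+\log(8n^2/\delta)}{n-1}\Big)+\gamma(S). \tag{3}
$$

The numerator exceeds that of (1) by $\log(8n)$, about 13 for $n=55{,}000$. The correction $\gamma(S)$ stands outside $\mathrm{kl}^{-1}$, so it never appears under a square root.

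## 4 Effective Dimensionality Is the Cost of Reuse

Suppose that $F=\mathbb E\,F_z$ is finite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. We use the effective dimensionality familiar from ridge regression (Zhang, 2005),

$$
d_{\rm eff}=\sum_{i=1}^p\frac{a\epsilon\lambda_i}{1+a\epsilon\lambda_i}.
$$

It is a smoothed count of the directions in which the Fisher part of the prior exceeds the isotropic part.

**Theorem 4 (The correction is controlled by the eigenspectrum).** *We have $\mathbb E\,\gamma(S)\le\min(1,d_{\rm eff}/n)$. Moreover, with probability at least $1-\delta$,*

$$
\gamma(S)\le\frac{\frac12\log\det(I+a\epsilon\hat F)+\log(1/\delta)}{n}. \tag{4}
$$

Together, (3) and (4) give a certificate at confidence $1-2\delta$ that uses no held-out data.

**Remark (What does sloppiness give?).** Suppose that $a\epsilon\lambda_r\le1$ and that $F$ has sloppy factor $c>0$ at index $r$ in the sense of Yang et al. This means that $\lambda_i\le\lambda_r\exp(-c(i-r))$ for $i\ge r$. Summing the geometric series gives $d_{\rm eff}\le r+1/c$, whatever the number of weights.

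**Theorem 5 (The cost is attained for every eigenspectrum).** *Fix $n,a,\epsilon$ and positive numbers $\lambda_1,\dots,\lambda_p$, and let $q=\min(1,d_{\rm eff}/n)$. There are a distribution and a binary model, analytic in $w$, for which $F$ has these eigenvalues, $e(P_S)\le q$ always, and*

$$
\mathbb E\big[e(P_S)-\hat e(P_S)\big]\ge q/25 .
$$

*If $\min(n,d_{\rm eff})\ge C\log n$, then in this example every nonnegative random variable that can replace $\gamma(S)$ in (3) at $\delta=1/n$ has mean at least $q/50$.*

Over all models with a given eigenspectrum, the cost of reuse therefore vanishes if and only if $d_{\rm eff}=o(n)$.

## 5 Linear Models Do Not Need Sloppiness

Say that a model has *convex decision regions* if, for each input $x$ and class $j$, the set $K(x,j)$ of weights that predict $j$ at $x$ is convex. This holds whenever the logits are affine in $w$. Examples are logistic regression, random-feature models and the linearization of any deep network at $w_0$. The linearization has the same FIM as the network, and hence the same prior.

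**Theorem 6 (A bound that does not involve the eigenspectrum).** *Suppose that the decision regions are convex. Fix $\theta\in(0,1)$ and $L\ge5$. With probability at least $1-\delta$, for all $Q$,*

$$
\frac{1-\theta}{(m-1)^{1/L}}\;e(Q)\le(2+\theta)\,\hat e(Q)+\Big(5+\frac1\theta\Big)L\,\frac{\mathrm{KL}(Q,P_S)+\log(3\sqrt n/\delta)}{n}+\Big(\frac23\Big)^{L-1}.
$$

*This holds for all $p$, $a$, $\epsilon$ and $D$, and also when the term $\epsilon^{-1}I$ is removed from (2).*

**Corollary 7 (Twice the training error).** *Suppose that the decision regions are convex. Let $\Delta_0=(\mathrm{KL}(Q,P_S)+\log(n/\delta))/n$ and $\Delta=\Delta_0\log(3+1/\Delta_0)$. For $m=2$, with probability at least $1-\delta$, for all $Q$,*

$$
e(Q)\le2\,\hat e(Q)+C\Big(\sqrt{\hat e(Q)\,\Delta}+\Delta\Big).
$$

*For any $m$, with the same probability, $e(Q)\le3\,\hat e(Q)+C\Delta_0\log(mn)$ for all $Q$.*

**Proposition 8 (The constant 2 is optimal).** *For every $n$ and $q\in(0,1]$ there is a sequence of logistic regression problems along which $e(P_S)\to q$ and $\hat e(P_S)\to N/(2n)$ in distribution, where $N\sim\mathrm{Bin}(n,q)$.*

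Here $Q=P_S$, so the KL term is zero. For large $n$, no constant below 2 is possible at any error level $q$.

**Remark (Where does the 2 come from?).** A training point adds symmetric noise $\xi$ to the weights. If $w+\xi$ and $w-\xi$ both classify that point correctly, then so does $w$. Its own noise can therefore remove at most half of its error. This explains the case $Q=P_S$. The theorem says that a posterior which selects the noise after seeing the data cannot do much better without paying in KL divergence.

**Remark (Would convexity of the correct region suffice?).** No. Let inputs be uniform on $\{1,\dots,d\}$ with $d\gg n^2$, so that the training inputs are distinct with high probability. Take $w_0=0$, drop the isotropic term, and let $A_j$ be the projection on coordinate $j$. Declare $w$ correct at $j$ on the convex set $\{\|w\|^2-w_j^2<n\}$. Let $Q$ be $P_S$ conditioned on $n\le\|w\|^2\le n+1/n$.

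Since $\|w\|^2\sim\chi^2_n$ under $P_S$, we have $\mathrm{KL}(Q,P_S)=O(\log n)$. Every unseen input is misclassified. A training input is misclassified only if $w_j^2\le1/n$, which has probability $O(n^{-1/2})$.

## 6 Related Work

**Priors from separate data.** Ambroladze et al. (2007) and Dziugaite et al. (2021) fit the prior on part of the sample, and Wu et al. (2024) do so recursively. These bounds never evaluate a sample against a prior that has seen it. The expectation priors of Parrado-Hernández et al. (2012), which Yang et al. invoke, depend on the distribution $D$. They justify using $F$, but replacing $F$ by $\hat F$ needs a separate argument.

**Stable priors.** For an $\varepsilon$-differentially private prior, Dziugaite and Roy (2018, Theorem 4.2) add $\varepsilon^2/2+\varepsilon\sqrt{\log(4/\delta)/2n}$ inside $\mathrm{kl}^{-1}$. Rivasplata et al. (2020) and Lampert et al. (2026) extend this approach through max-information. Awasthi et al. (2020) use covering numbers and sensitivity conditions for the family of priors. All of these need the prior to depend weakly on the sample. Gaussians with different covariances have an unbounded log-density ratio, so $P_S$ is not purely private. In Proposition 8 with $q=1$, one draw from $P_S$ even identifies all the training inputs with probability tending to one, and Theorem 6 still applies.

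**Exchangeable priors.** Catoni (2007) allows a prior that is symmetric in the training sample and a ghost sample. This is the closest idea to Theorem 3. Comparing $P_S$ directly with the prior of a doubled sample would place a log-determinant next to the KL term. We instead add only misclassified ghost points and charge each one its own discount. Computing moments of a risk by exchangeability also appears in Campi and Garatti (2008).

**Tools.** The leave-one-out and telescoping identities in Theorem 4 are standard in ridge regression. The symmetry behind the constant 2 is the one that relates a Gaussian Gibbs classifier to its mean (Langford and Shawe-Taylor, 2002). The proof of Theorem 6 uses the log-concavity theorem of Prékopa (1971). Its device of moving an exponent to cancel an entropy term comes from the proof of hypercontractivity by Gross (1975).

## 7 Discussion

A Fisher prior can memorize the training inputs, and a posterior can exploit this only if the model can read that memory. A sloppy FIM limits what is stored, and the limit is $d_{\rm eff}$. A linear model limits what can be read, and the limit is a factor of 2.

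We do not know whether the factor $\log(3+1/\Delta_0)$ in Corollary 7 is necessary. Kronecker-factored and rank-truncated approximations of the FIM are not sums over samples, so our upper bounds do not cover them. We have not optimized constants or run experiments.

## References

- A. Ambroladze, E. Parrado-Hernández, J. Shawe-Taylor. Tighter PAC-Bayes bounds. *NIPS 19*, 2007.
- P. Awasthi, S. Kale, S. Karp, M. Mohri. PAC-Bayes learning bounds for sample-dependent priors. *NeurIPS*, 2020.
- M. Campi, S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* 19, 2008.
- O. Catoni. *PAC-Bayesian Supervised Classification*. IMS Lecture Notes 56, 2007.
- G. K. Dziugaite, D. M. Roy. Data-dependent PAC-Bayes priors via differential privacy. *NeurIPS*, 2018.
- G. K. Dziugaite, K. Hsu, W. Gharbieh, G. Arpino, D. M. Roy. On the role of data in PAC-Bayes bounds. *AISTATS*, 2021.
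- L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1975.
- C. H. Lampert, M. Cairney-Leeming, H. Zakerinia. From privacy to generalization: linear max-information bounds for differentially private learning algorithms. arXiv:2605.26222, 2026.
- J. Langford, M. Seeger. Bounds for averaging classifiers. Technical report, 2001.
- J. Langford, J. Shawe-Taylor. PAC-Bayes & margins. *NIPS*, 2002.
- G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.
- E. Parrado-Hernández, A. Ambroladze, J. Shawe-Taylor, S. Sun. PAC-Bayes bounds with data dependent priors. *JMLR* 13, 2012.
- A. Prékopa. Logarithmic concave measures with application to stochastic programming. *Acta Sci. Math. (Szeged)* 32, 1971.
- O. Rivasplata, I. Kuzborskij, C. Szepesvári, J. Shawe-Taylor. PAC-Bayes analysis beyond the usual bounds. *NeurIPS*, 2020.
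- Y.-S. Wu, Y. Zhang, B.-E. Chérief-Abdellatif, Y. Seldin. Recursive PAC-Bayes: a frequentist approach to sequential prior updates with no information loss. *NeurIPS*, 2024.
- R. Yang, J. Mao, P. Chaudhari. Does the data induce capacity control in deep learning? *ICML*, 2022. arXiv:2110.14163.
- T. Zhang. Learning bounds for kernel regression using effective data dimensionality. *Neural Computation* 17, 2005.

## A Proof of Theorem 2

Write the initial weights as $u_j^0$ and $v_j^0=\beta_j/\sqrt k$, with $\beta_j$ standard normal. Put $s_j=\operatorname{sign}(|\beta_j|-1)$. Let $Q$ be $P_S$ translated by $s_j$ in each coordinate $v_j$. Since $\Sigma_S\succeq I$, we have $\mathrm{KL}(Q,P_S)\le k/2$. By Markov's inequality, it suffices to arrange

$$
\mathbb E\,\hat e(Q)+\mathbb E\,[1-e(Q)]\le\eta^2. \tag{5}
$$

Set $a=R^2kn/d$, with $R$ to be chosen. We have $F_{z_i}=\tau_i^2\,\nabla f_{w_0}(x_i)\nabla f_{w_0}(x_i)^\top$, where $\tau_i=\sqrt{p_{w_0}(1\mid x_i)\,p_{w_0}(2\mid x_i)}$. Let $J_{ij}=\mathbf 1\{x_i^\top u_j^0>0\}$. A draw from $Q$ can be written as

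$$
u_j=u_j^0+\zeta_j+\frac{R\beta_j}{\sqrt d}\sum_{i=1}^n\omega_i\tau_iJ_{ij}x_i,\qquad
v_j=\bar v_j+R\sqrt{\frac kd}\sum_{i=1}^n\omega_i\tau_i\,\sigma(x_i^\top u_j^0).
$$

Here $\bar v_j=\beta_j/\sqrt k+s_j+\zeta_j'$, and $\zeta_j\in\mathbb R^d$, $\zeta'_j$ and $\omega_i$ are independent standard Gaussians.

Let $x_0$ be a fresh input, and let $d\to\infty$ with $n,k,R$ fixed. Then $x_i^\top x_l/d\to\mathbf 1\{i=l\}$ and $v_j-\bar v_j\to0$ in probability. For $l\in\{0,1\}$, the $2k$ variables $x_l^\top u_j^0$ and $x_l^\top\zeta_j/\sqrt d$ converge in law to independent standard normals, independent of $\beta,\zeta',\omega$. Hence, in distribution,

$$
\frac{f_w(x_0)}{\sqrt d}\to Y_0=\sum_j\bar v_j\,\sigma(G_j),\qquad
\frac{f_w(x_1)}{\sqrt d}\to Y_R=\sum_j\bar v_j\,\sigma(G_j+R\,\omega_1\tau\beta_jJ_j).
$$

The $G_j$ are standard normal and the $J_j$ are fair bits. They are independent of each other and of $\beta,\zeta',\omega$. The random variable $\tau$ is positive and does not depend on $R$. As $R\to\infty$, almost surely,

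$$
\frac{Y_R}{R\,|\omega_1|\,\tau}\to Y_\infty=\sum_j\bar v_jJ_j\,\sigma\big(\operatorname{sign}(\omega_1)\beta_j\big).
$$

As $k\to\infty$, the law of large numbers gives

$$
\frac{Y_0}{k}\to\frac{2\Pr(|\beta_1|>1)-1}{\sqrt{2\pi}}<0,\qquad
\frac{Y_\infty}{k}\to\frac{\mathbb E\,[s_1|\beta_1|]}{4}=\frac{2\exp(-1/2)-1}{2\sqrt{2\pi}}>0 .
$$

Choose $k$ so that $\Pr(Y_0\ge0)+\Pr(Y_\infty\le0)<\eta^2$. Then choose $R$ so that $\Pr(Y_0\ge0)+\Pr(Y_R\le0)<\eta^2$. Neither choice depends on $n$. The left side of (5) equals $\Pr(f_w(x_1)<0)+\Pr(f_w(x_0)\ge0)$, so the portmanteau theorem gives (5) for large $d$. ∎

## B Proofs for General Models

### B.1 Proof of Theorem 3

**Comparing densities.** Let $\varphi_T$ be the density of $P_T$, and let $T$ consist of $r\ge0$ further points. Since $\Sigma_{S+T}\succeq\Sigma_S$,

$$
\varphi_{S+T}(w)\ge\Big(\frac{\det\Sigma_S}{\det\Sigma_{S+T}}\Big)^{1/2}\varphi_S(w).
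$$

The identity $\rho(z\mid S)^{-2}=\det(I+A_z^{1/2}\Sigma_S^{-1}A_z^{1/2})$ shows that $\rho(z\mid S)$ does not decrease when points are added to $S$. Adding the points of $T$ one at a time therefore gives

$$
\varphi_{S+T}(w)\ge\varphi_S(w)\prod_{z\in T}\rho(z\mid S). \tag{6}
$$

**Moments.** Take $T\sim D^r$ independent of $S$. By (6), for $0\le k\le n$,

$$
\mathbb E_S\mathbb E_{w\sim P_S}\big[\mathbf 1\{n\hat e(w)=k\}\,e_\rho(w)^r\big]
\le\mathbb E_{S,T}\,\mathbb E_{w\sim P_{S+T}}\Big[\mathbf 1\{n\hat e(w)=k\}\prod_{z\in T}\ell(w,z)\Big]
\le\frac{\binom nk}{\binom{n+r}{k+r}}. \tag{7}
$$

For the last step, note that the $n+r$ error indicators are exchangeable when $w\sim P_{S+T}$. Given that $k+r$ of them equal 1, their positions are uniformly distributed.

**Tails.** Write $b_n(k;u)=\binom nku^k(1-u)^{n-k}$, and let $k/n<u<1$. By (7) and Markov's inequality,

$$
\Pr\big(n\hat e(w)=k,\ e_\rho(w)\ge u\big)\le\frac{b_n(k;u)}{b_{n+r}(k+r;u)} .
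$$

Since $(n+1)(1-u)<n-k+1$ and $0<1-u<1$, some $r\ge0$ satisfies $\lfloor(n+r+1)(1-u)\rfloor=n-k$. For this $r$, the denominator is the largest atom of $\mathrm{Bin}(n+r,1-u)$, whose variance is below $n+1$.

An integer-valued variable with variance $v$ has an atom of mass at least $(1+12v)^{-1/2}$. To see this, add an independent uniform variable on $[0,1]$ and recall that a density bounded by $M$ has variance at least $1/(12M^2)$. The denominator is thus at least $1/(4\sqrt n)$, and

$$
\Pr\big(n\hat e(w)=k,\ e_\rho(w)\ge u\big)\le4\sqrt n\;b_n(k;k/n)\,\exp\big(-n\,\mathrm{kl}(k/n,u)\big).
$$

Let $\mathrm{kl}_+(q,u)$ equal $\mathrm{kl}(q,u)$ for $u>q$ and 0 otherwise. Put $X=n\,\mathrm{kl}_+(\hat e(w),e_\rho(w))$. For $t>0$ and each $k<n$, choose $u>k/n$ with $n\,\mathrm{kl}(k/n,u)=t$. Maurer (2004) shows that $\sum_kb_n(k;k/n)\le2\sqrt n$ for $n\ge8$. Summing over $k$ gives $\Pr(X\ge t)\le8n\exp(-t)$. Integrating this tail,

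$$
\mathbb E\exp\big((1-1/n)X\big)\le1+8n(n-1)\le8n^2 .
$$

**Conclusion.** The function $\mathrm{kl}_+(q,u)=\sup_{\lambda\ge0}\{-\lambda q-\log(1-u+u\exp(-\lambda))\}$ is jointly convex. Lemma 1 and Jensen's inequality give the first claim. The second follows from $e(Q)\le e_\rho(Q)+\gamma(S)$. ∎

### B.2 Proof of Theorem 4

Let $S^+$ consist of $n+1$ independent samples, and write $\Sigma=\Sigma_{S^+}$. For $z\in S^+$,

$$
\rho(z\mid S^+-z)\ge\rho(z\mid S^+-z)^2=\det(I-\Sigma^{-1/2}A_z\Sigma^{-1/2})\ge1-\operatorname{tr}(\Sigma^{-1}A_z).
$$

Sum over $z$, and use exchangeability and the convexity of $\Sigma\mapsto\operatorname{tr}\Sigma^{-1}$. Since $\mathbb E\Sigma=\epsilon^{-1}I+\frac{n+1}{n}aF$, we get

$$
(n+1)\,\mathbb E\,\gamma(S)\le\mathbb E\big[p-\operatorname{tr}\big((\epsilon\Sigma)^{-1}\big)\big]\le p-\operatorname{tr}\big((\epsilon\,\mathbb E\Sigma)^{-1}\big)\le\frac{n+1}{n}\,d_{\rm eff}.
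$$

For (4), let $S_i$ consist of the first $i$ samples. The product $\prod_{i=1}^n\rho(z_i\mid S_{i-1})/(1-\gamma(S_{i-1}))$ has mean 1, so it is at most $1/\delta$ with probability at least $1-\delta$. Its numerator telescopes to $\det(I+a\epsilon\hat F)^{-1/2}$. Its denominator is at most $\exp(-n\gamma(S))$, because $\gamma(S_{i-1})\ge\gamma(S)$. Taking logarithms gives (4). ∎

### B.3 Proof of Theorem 5

Put $t_j=a\epsilon\lambda_j$ and

$$
q_j=\frac{q}{d_{\rm eff}}\cdot\frac{t_j}{1+t_j}\le\frac{\min(1,t_j)}{n}.
$$

The input equals $j\in\{1,\dots,p\}$ with probability $q_j$, and equals 0 with the remaining probability $1-q$. Every label is 1. Take $w_0=0$ and

$$
f_w(0)=1,\qquad f_w(j)=(\epsilon w_j^2-1)\exp(c_jw_j).
$$

Input 0 is always classified correctly, so $e(P_S)\le q$. The FIM of input $j$ has a single nonzero entry, at position $(j,j)$, equal to a positive absolute constant times $c_j^2$. Choose $c_j$ so that this entry is $\lambda_j/q_j$. Then $F=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$.

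Let $G$ be standard normal. If $j$ occurs $N$ times in $S$, then $P_S$ misclassifies it with probability

$$
\Psi_j(N)=\Pr\Big(|G|<\big(1+Nt_j/(nq_j)\big)^{-1/2}\Big).
$$

This decreases in $N$. Since $t_j\ge nq_j$, we have $\Psi_j(0)-\Psi_j(1)\ge\Pr(2^{-1/2}\le|G|<1)>0.16$. Let $N_j\sim\mathrm{Bin}(n-1,q_j)$. Then

$$
\mathbb E\,e(P_S)=\sum_jq_j\,\mathbb E\big[(1-q_j)\Psi_j(N_j)+q_j\Psi_j(N_j+1)\big],\qquad
\mathbb E\,\hat e(P_S)=\sum_jq_j\,\mathbb E\,\Psi_j(N_j+1).
$$

Keeping only the event $N_j=0$, the difference is at least $0.16\sum_jq_j(1-q_j)^n$. This is at least $q/25$, because $(1-1/n)^n\ge1/4$.

Now suppose that (3) holds at $\delta=1/n$ with some $\gamma'\ge0$ in place of $\gamma(S)$. Take $Q=P_S$ and put $t=\log(8n^3)/(n-1)$. Recall that $\mathrm{kl}(v,u)\ge(u-v)^2/(2u)$ for $u>v$. Hence $e(P_S)-\hat e(P_S)\le\gamma'+\sqrt{2qt}$ with probability at least $1-1/n$. It follows that $\mathbb E\gamma'\ge q/25-\sqrt{2qt}-q/n$. This is at least $q/50$ when $nq\ge C\log n$. ∎

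## C Proofs for Linear Models

### C.1 Two Scalar Inequalities

Put $\varepsilon_L=(2/3)^{L-1}$.

**Lemma 9.** *If $L\ge5$, $1-1/L\le\alpha\le1$ and $0\le u\le1$, then $u^\alpha\le1-(1-u)^{2\alpha}+\varepsilon_L$.*

*Proof.* By monotonicity in $\alpha$, we may take $\alpha=1-1/L$. If $u\le u_0=(2/3)^L$, then $u^\alpha\le\varepsilon_L$.

For $u\ge u_0$, Bernoulli's inequality gives $(1-u)^{1-2/L}\le1-\frac35u$. Hence $1-(1-u)^{2\alpha}\ge u\,(1+\frac35(1-u))$. It remains to check that $u^{-1/L}\le1+\frac35(1-u)$ on $[u_0,1]$. The left side is convex, so the endpoints suffice. There is equality at 1. At $u_0$ the left side is $3/2$, and the inequality holds because $u_0<1/6$. ∎

**Lemma 10.** *Let $\theta\in(0,1)$, $r\in[0,1]$, $G_0\ge0$ and $0\le X_\pm\le G_\pm$. If $G_+G_-\le G_0^2$ and $X_+X_-\le(1-r)G_0^2$, then*

$$
X_++X_--2G_0\le-(1-\theta)\,r\,G_0+\Big(1+\frac1{4\theta}\Big)\big(\sqrt{G_+}-\sqrt{G_-}\big)^2 .
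$$

*Proof.* If $G_0=0$, then $X_++X_-\le G_++G_-=(\sqrt{G_+}-\sqrt{G_-})^2$. Otherwise rescale so that $G_0=1$, and assume $X_+\ge X_-$.

If $X_+\le1$, then $(1-X_+)(1-X_-)\ge0$ gives $X_++X_--2\le X_+X_--1\le-r$.

If $X_+=s>1$, put $J=(\sqrt s-1/\sqrt s)^2$. Since $X_-\le(1-r)/s$ and $1-1/s\le\sqrt J$,

$$
X_++X_--2\le J-r+r\sqrt J\le J-r+\theta r+\frac{J}{4\theta}.
$$

Finally, $G_+\ge s$ and $G_-\le1/s$, so $J\le(\sqrt{G_+}-\sqrt{G_-})^2$. ∎

### C.2 Proof of Theorem 6

We use two standard facts.

- **Log-concavity** (Prékopa, 1971). If $W$ is a possibly degenerate Gaussian vector and $K$ is a convex Borel set, then $\Pr(W\in K)^2\ge\Pr(W+\xi\in K)\Pr(W-\xi\in K)$ for every vector $\xi$.
- **Mecke's equation** (Last and Penrose, 2017, Theorem 4.1). If $\mathcal U$ is a Poisson process of intensity $\nu D$ and $\Phi\ge0$, then $\mathbb E\sum_{z\in\mathcal U}\Phi(z,\mathcal U)=\nu\,\mathbb E\,\Phi(z,\mathcal U+z)$. On the right, $z\sim D$ is independent of $\mathcal U$.

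The plan is to add two training points for every test point. Each new training point is required to be classified correctly, and each test point wrongly. We follow a fractional moment of the probability that all these requirements hold.

**Step 1: The interpolation.** Set

$$
b=4+\frac1\theta,\qquad t_*=\frac{n}{bL+2},\qquad\nu=n-2t_*=bLt_*,\qquad\kappa=\frac{1-\theta}{(m-1)^{1/L}}.
$$

Let $\alpha(t)=1-1/L+bt/\nu$, so that $\alpha(t_*)=1$. For $0\le t\le t_*$, take three independent Poisson processes:

- $\mathcal U$, the unchecked training points $z$, with intensity $\nu D$;
- $\mathcal C$, the checked training points $(z,\xi)$, where the points $z$ have intensity $2tD$ and each carries a mark $\xi\sim N(0,A_z)$;
- $\mathcal T$, the test points $(z,j)$, with intensity $\kappa tD$ times counting measure on the $m-1$ wrong classes $j\ne y$.

Given these processes, define

$$
K=\bigcap_{(z,\xi)\in\mathcal C}K(x,y)\ \cap\bigcap_{(z,j)\in\mathcal T}K(x,j),\qquad
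W\sim N\Big(w_0+\sum_{(z,\xi)\in\mathcal C}\xi,\ \Sigma_{\mathcal U}\Big).
$$

The set $K$ is convex. Write $\Pr_W$ for probability over $W$ with everything else fixed, and put

$$
V=\Pr\nolimits_W(W\in K),\qquad M(t)=\exp\big(\kappa(m-1)t\big)\;\mathbb E\,V^{\alpha(t)} .
$$

Clearly $M(0)=1$.

At $t=t_*$, the points of $\mathcal U$ and $\mathcal C$ together form a Poisson sample $\Pi$ of intensity $nD$. Given these points and their division between $\mathcal U$ and $\mathcal C$, averaging over the marks gives $W\sim P_\Pi$. This law does not depend on the division. So, given $(\Pi,W)$, each point of $\Pi$ is unchecked independently with probability $\nu/n$.

Also, given $W$, the requirements from $\mathcal T$ all hold with probability $\exp(-\kappa t_*(m-1-e(W)))$. Therefore

$$
M(t_*)=\mathbb E_\Pi\,\mathbb E_{w\sim P_\Pi}\Big[(\nu/n)^{\sum_{z\in\Pi}\ell(w,z)}\,\exp\big(\kappa t_*\,e(w)\big)\Big]. \tag{8}
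$$

**Step 2: The derivative.** Let $z=(x,y)\sim D$ and $\xi\sim N(0,A_z)$ be fresh, and define

$$
g(\xi)=\Pr\nolimits_W(W+\xi\in K),\quad h(\xi)=\Pr\nolimits_W\big(W+\xi\in K\cap K(x,y)\big),\quad V_j=\Pr\nolimits_W\big(W\in K\cap K(x,j)\big).
$$

Adding $(z,\xi)$ to $\mathcal C$ changes $V$ to $h(\xi)$. Adding $(z,j)$ to $\mathcal T$ changes it to $V_j$. Adding $z$ to $\mathcal U$ changes it to $\mathbb E_\xi\,g(\xi)$.

Conditioning on the sizes of $\mathcal C$ and $\mathcal T$ gives

$$
M(t)=\exp(-2t)\sum_{i,l\ge0}\frac{(2t)^i\,(\kappa(m-1)t)^l}{i!\,l!}\;c_{il}(\alpha(t)),\qquad c_{il}(\alpha)=\mathbb E\big[V^\alpha\,\big|\,|\mathcal C|=i,\ |\mathcal T|=l\big].
$$

The functions $c_{il}$ do not depend on $t$. They and their derivatives are bounded by 1 on $[4/5,1]$, so we may differentiate term by term. Write $\alpha=\alpha(t)$, and interpret $V^\alpha\log(1/V)$ as 0 at $V=0$. Using the symmetry of $\xi$,

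$$
\frac{M'(t)}{\exp(\kappa(m-1)t)}=\mathbb E\Big[h(\xi)^\alpha+h(-\xi)^\alpha-2V^\alpha+\kappa\sum_{j\ne y}V_j^\alpha\Big]-\frac b\nu\,\mathbb E\Big[V^\alpha\log\frac1V\Big]. \tag{9}
$$

**Step 3: Convexity.** Choose $u\in[0,1]$ with $\sum_{j\ne y}V_j=uV$, so that $h(0)=(1-u)V$. Put $r=1-(1-u)^{2\alpha}$. By concavity of $v\mapsto v^\alpha$ and Lemma 9,

$$
\kappa\sum_{j\ne y}V_j^\alpha\le\kappa\,(m-1)^{1-\alpha}\,u^\alpha V^\alpha\le(1-\theta)(r+\varepsilon_L)\,V^\alpha .
$$

Log-concavity gives $g(\xi)g(-\xi)\le V^2$ and $h(\xi)h(-\xi)\le(1-u)^2V^2$. So Lemma 10 applies with $G_0=V^\alpha$, $G_\pm=g(\pm\xi)^\alpha$ and $X_\pm=h(\pm\xi)^\alpha$. When the two bounds are added, the terms in $r$ cancel. The first expectation in (9) is thus at most

$$
\varepsilon_L\,\mathbb E\,V^\alpha+\frac b4\;\mathbb E\big(g(\xi)^{\alpha/2}-g(-\xi)^{\alpha/2}\big)^2 . \tag{10}
$$

**Step 4: Entropy.** We claim that

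$$
\mathbb E\big(g(\xi)^{\alpha/2}-g(-\xi)^{\alpha/2}\big)^2\le\frac4\nu\;\mathbb E\Big[V^\alpha\log\frac1V\Big]. \tag{11}
$$

Fix $\mathcal C$ and $\mathcal T$, and write $V=V(\mathcal U)$. Represent $W$ as its mean, plus the isotropic Gaussian part, plus one independent vector $\zeta_z\sim N(0,A_z)$ for each point of $\mathcal U$, counted with multiplicity.

Let $k(z,\mathcal U)$ be the KL divergence of the law of $\zeta_z$ given $\{W\in K\}$ from $N(0,A_z)$. Set it to 0 if $V(\mathcal U)=0$. The conditioned law of all the Gaussian vectors together has divergence $\log(1/V)$ from their unconditioned law. KL divergence from a product measure is superadditive over coordinates, so

$$
\sum_{z\in\mathcal U}k(z,\mathcal U)\le\log\big(1/V(\mathcal U)\big). \tag{12}
$$

For the fresh point $z$, put $\bar V=V(\mathcal U+z)=\mathbb E_\xi\,g(\xi)$. If $\bar V>0$, then $\psi=g/\bar V$ is the density of the conditioned law of $\zeta_z$ with respect to $N(0,A_z)$. Hence

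$$
\mathbb E_\xi\big(g(\xi)^{\alpha/2}-g(-\xi)^{\alpha/2}\big)^2
\le4\bar V^\alpha\,\mathbb E_\xi\big(\psi^{\alpha/2}-1\big)^2
\le4\bar V^\alpha\,\mathbb E_\xi\big(\sqrt\psi-1\big)^2
\le4\bar V^\alpha\,k(z,\mathcal U+z).
$$

The three steps use the symmetry of $\xi$, then $\alpha\le1$, then the bound of the squared Hellinger distance by the KL divergence. If $\bar V=0$, the first and last expressions both vanish. Now average over $z$ and $\mathcal U$. Mecke's equation with $\Phi(z,\mathcal U)=V(\mathcal U)^\alpha k(z,\mathcal U)$, followed by (12), gives (11).

**Step 5: Conclusion.** Combining (9), (10) and (11), the entropy terms cancel and $M'(t)\le\varepsilon_LM(t)$. Hence $M(t_*)\le\exp(\varepsilon_Lt_*)$.

By Stirling's formula, $|\Pi|=n$ with probability at least $1/(3\sqrt n)$. Given this event, $\Pi$ is distributed as $S$. So (8) implies

$$
\mathbb E_S\,\mathbb E_{w\sim P_S}\exp\big(\kappa t_*\,e(w)-n\log(n/\nu)\,\hat e(w)\big)\le3\sqrt n\,\exp(\varepsilon_Lt_*).
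$$

Apply Lemma 1 and divide by $t_*$. The theorem follows from

$$
\frac n{t_*}=bL+2\le\Big(5+\frac1\theta\Big)L,\qquad
\frac n{t_*}\log\frac n\nu=(bL+2)\log\Big(1+\frac2{bL}\Big)\le2+\frac4{bL}\le2+\theta .\qquad∎
$$

### C.3 Proof of Corollary 7

For $m=2$, apply Theorem 6 with confidence parameter $\delta/n^2$ to each $\theta\in\{1/2,1/3,\dots,1/(n+1)\}$ and each $L\in\{5,\dots,n+4\}$. Given $Q$, take

$$
L=\min\big(n+4,\ \lceil5\log(3+1/\Delta_0)\rceil\big).
$$

Since $\Delta_0\ge1/n$, we have $\varepsilon_L\le\Delta_0$ in both cases. This gives $e(Q)\le(2+6\theta)\,\hat e(Q)+C\Delta/\theta$ for every $\theta$ in the grid. Choose $\theta$ within a factor of 2 of $\min\big(1/2,\sqrt{\Delta/\hat e(Q)}\big)$.

For general $m$, apply Theorem 6 once, with $\theta=1/10$ and $L=10\log(mn)$. ∎

### C.4 Proof of Proposition 8

Take $f_w(x)=w^\top x$ and $w_0=(-1,\dots,-1)\in\mathbb R^d$. Every label is 1. With probability $q$ the input is a uniformly chosen coordinate vector. Otherwise it is 0, which is always classified correctly.

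The FIM of a coordinate vector is a positive absolute constant times the projection on that coordinate. Let $d$, $a$ and $\epsilon$ tend to infinity, with $\epsilon\ge d$.

Under $P_S$, an unseen coordinate has mean $-1$ and variance $1/\epsilon$, so it is misclassified with probability tending to 1. A seen coordinate has mean $-1$ and variance tending to infinity, so it is misclassified with probability tending to $1/2$. At most $n$ of the $d$ coordinates are seen. Hence $e(P_S)\to q$ and $\hat e(P_S)\to N/(2n)$, where $N$ counts the nonzero training inputs.

In the same limit, the set $\{j:|w_j+1|>1\}$ equals the set of seen coordinates with probability tending to one, as claimed in Section 6. ∎
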